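# Averaging the Two Closed-form Estimators of the Beta Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Xiao studied two closed-form estimators of the beta distribution, one of moment type and one of likelihood type. We ask whether they lose the *same* information, and show that their losses are complementary. As $\alpha+\beta\to0$, their estimates of the mean become asymptotically independent, each with efficiency $1/2$, while their plain average becomes fully efficient. Our main result is global: the average has asymptotic efficiency at least $4/5$ at every parameter value, for every smooth function of the parameters. This constant cannot be raised to $0.929$. The complementarity also holds without a sampling model. Over all data sets of size $n$, the worst loss of log-likelihood per observation is $\ln n+O(1)$ for either estimator, and even for the better of the two. For the average it is $\ln\ln n+O(1)$.

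## 1 Introduction

Maximum likelihood (ML) estimation of the gamma and beta distributions requires iteration, and this has prompted a search for explicit substitutes. Ye and Chen (2017) derived a highly efficient one for the gamma distribution, which also appears in Wiens et al. (2003). Beta analogues were found by Tamae et al. (2020), Papadatos (2022) and Chen and Xiao (2022). They are instances of Stein's method of moments (Ebner et al., 2023) and of the transformed scores of Vila et al. (2025).

Their closeness to ML has mainly been assessed numerically; see, e.g., the table of least efficiencies in Papadatos (2022). The closest theorem we know that covers the whole parameter space is due to Oikonomidis and Trevezas (2026), who proved that the estimator of Tamae et al. has smaller marginal asymptotic variances than Pearson's moment estimator. Full efficiency is available from a Fisher-scoring step (Vila et al., 2025) or from estimated optimal test functions (Ebner et al., 2023). Both devices reintroduce special functions, and neither is positive by construction.

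Let $X_1,\dots,X_n\in(0,1)$ be observations, not all equal. Write
$$y=1-x,\qquad z=\ln\frac xy,\qquad m(x)=-\frac{x\ln x}{1-x},$$
and define $Y_i,Z_i$ accordingly. For $\theta=(\alpha,\beta)$ put $s=\alpha+\beta$, $p=\alpha/s$ and $q=\beta/s$. An overline denotes a sample mean. The first estimator of Chen and Xiao, which coincides with the score-adjusted moment (SAM) estimator of Tamae et al., is
$$\tilde\alpha=\frac{\overline X}{\overline{XZ}-\overline X\,\overline Z},\qquad \tilde\beta=\frac{\overline Y}{\overline{XZ}-\overline X\,\overline Z}.\tag{1}$$
Put $l_X=-\overline{\ln X}$ and $m_X=\overline{m(X)}$, and likewise for $Y$. Their refined score-adjusted (RSA) estimator solves
$$\alpha l_X=1+(\beta-1)m_X,\qquad \beta l_Y=1+(\alpha-1)m_Y,\tag{2}$$
so that
$$\breve\alpha=\frac{(1-m_X)l_Y+(1-m_Y)m_X}{l_Xl_Y-m_Xm_Y},\qquad \breve\beta=\frac{(1-m_Y)l_X+(1-m_X)m_Y}{l_Xl_Y-m_Xm_Y}.\tag{3}$$

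In the simulations of Chen and Xiao the two perform almost alike, which suggests that they are interchangeable. We show otherwise by studying
$$\hat\theta=\tfrac12(\tilde\theta+\breve\theta).$$
Combining estimators or estimating equations is a classical idea, usually carried out with weights estimated from a covariance matrix (Hansen, 1982; Lavancier and Rochet, 2016). Here one fixed weight works for the entire family.

Section 2 gives the efficiency of $\hat\theta$, and Section 3 treats its likelihood on arbitrary data. Section 4 lists some exact values, and Section 5 concludes. The proofs are in the Appendix.

## 2 Efficiency of the average

A dot denotes $d/dz=xy\,d/dx$, and a prime denotes $d/dx$. Let $X\sim\text{Beta}(\alpha,\beta)$ and consider the Stein operator $\mathcal Af=\dot f+(\alpha-sx)f$. For smooth functions which, with their derivatives, grow at most polynomially in $z$, integration by parts gives
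$$\mathbb E[h\,\mathcal Af]=-\mathbb E[f\dot h],\qquad \langle f,h\rangle:=\mathbb E[\mathcal Af\,\mathcal Ah]=\mathbb E[\dot f\dot h+sXYfh].\tag{4}$$
The SAM and RSA estimators solve $\overline{\mathcal Af}=0$ for all $f$ in, respectively,
$$\mathcal F_1=\operatorname{span}\{1,z\},\qquad \mathcal F_2=\operatorname{span}\{f_1,f_2\},\quad f_1=-\frac{\ln x}{y},\quad f_2=-\frac{\ln y}{x}.$$

A heuristic explains why averaging helps. For small $s$, the logit $Z$ is nearly two-sided exponential. It is positive with probability $p$, and its rates are $\alpha$ on the left and $\beta$ on the right. The SAM estimator reads $p$ from the *signs* of the $Z_i$. The RSA estimator reads the two rates, and hence $p$, from the *sizes* of the $Z_i$ on each side. Each ignores what the other uses.

Let $I$ be the Fisher information matrix and $\psi_1$ the trigamma function. For a smooth function of $\theta$ with nonzero gradient, *efficiency* means the Cramér–Rao bound divided by the asymptotic variance of the plug-in estimator.

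**Proposition 1.**

(i) *The estimator $\hat\theta$ is positive on every sample with two distinct observations. It is strongly consistent, and $\sqrt n(\hat\theta-\theta)\to^d\mathsf{MVN}(0,\Sigma)$, with $\Sigma$ given by (6) below.*

(ii) *For all $\alpha,\beta>0$,*
$$\operatorname{tr}(I\Sigma)\le 2+\min\Big\{\frac14,\frac{4s}3\Big\}.\tag{5}$$
*Hence, for every smooth function of $\theta$, the efficiency of $\hat\theta$ is at least $\max\{4/5,\ 3/(3+4s)\}$.*

(iii) *As $s\to0$, uniformly in $p$, the asymptotic correlation between the SAM and RSA estimators of $p$ tends to $0$, and the efficiency of each tends to $1/2$.*

(iv) *For fixed $\alpha$ and $\beta\to\infty$, the efficiencies of $\tilde\theta$, $\breve\theta$ and $\hat\theta$ for $\alpha\beta/s$ all tend to*
$$\frac1{[1+\alpha\psi_1(\alpha+1)]\,[\alpha^2\psi_1(\alpha)-\alpha]}.$$

The limit in (iv) is the efficiency of the Ye–Chen estimator of a gamma shape. At $\alpha=1/2$ it equals $32/(\pi^2-4)^2<0.929$. By (iii), weights $\omega$ and $1-\omega$ give limiting efficiency $1/[2\omega^2+2(1-\omega)^2]$ for $p$. Thus only equal weights recover all the information as $s\to0$.

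## 3 Likelihood of the average on arbitrary data

Chen and Xiao suggest plugging closed-form estimators into the likelihood when searching for change points. A candidate segment may straddle a change, so it need not be a beta sample. This calls for a guarantee valid for every data set.

Let $\mathcal L$ be the beta log-likelihood, and put
$$\Delta(\theta)=\frac1n\Big[\sup_{\theta'}\mathcal L(\theta')-\mathcal L(\theta)\Big].$$
The *worst-case loss* $\Delta_n$ of an estimator is the supremum of $\Delta$, evaluated at the estimate, over all samples of size $n$ with two distinct observations.

**Proposition 2.** *Let $n\ge2$.*

(i) *Pearson's moment estimator has $\Delta_n=\infty$. Any rule that selects either $\tilde\theta$ or $\breve\theta$ after seeing the data has $\Delta_n\ge\ln n$.*

(ii) *The two closed-form estimators satisfy*
$$\ln n\le\Delta_n(\tilde\theta)\le\ln n+\frac1n,\qquad \ln n\le\Delta_n(\breve\theta)\le\ln n+7.$$

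(iii) *Their average satisfies*
$$\ln\ln n-4\le\Delta_n(\hat\theta)\le\ln(2+\ln n)+10.$$

Vila et al. (2025) use the likelihood to select among closed-form candidates. For the present pair, averaging achieves an order of loss that no selection rule can reach. The additive constants $4$, $7$ and $10$ are not optimized, so this comparison concerns large $n$.

## 4 Numerical evaluation

The following efficiencies are exact values or limits. No simulation is involved.

| Parameter | Estimand | SAM | RSA | Average |
|---|---|---|---|---|
| $s\to0$ | $p$ | $1/2$ | $1/2$ | $1$ |
| $\alpha=\beta=1$ | $p$ | $9/\pi^2\approx0.912$ | $1$ | $36/(27+\pi^2)\approx0.976$ |
| $\alpha=\frac12,\ \beta\to\infty$ | $\alpha\beta/s$ | $\approx0.9288$ | $\approx0.9288$ | $\approx0.9288$ |

The first and last rows follow from Proposition 1. At the uniform distribution, $\operatorname{Var}X=1/12$ and the Cramér–Rao bound for $p$ is $3/(4\pi^2)$. There the estimating functions in (2) are the scores up to sign, so $\breve\theta$ is efficient and averaging divides the excess variance of $\tilde\theta$ by four.

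## 5 Conclusion

The two closed-form estimators fail in complementary ways. Their average is still elementary and always positive, and it is never less than 80% efficient. It also reduces the worst-case loss of log-likelihood from order $\ln n$ to order $\ln\ln n$.

We have not determined the exact worst-case efficiency of the average, which lies between $0.8$ and $0.929$. We conjecture that it equals the worst-case efficiency of the Ye–Chen estimator.

## Appendix

Throughout, put
$$\sigma=s+1,\qquad t=\frac s\sigma,\qquad v=\operatorname{Var}X=\frac{pq}\sigma,\qquad S=2-m(x)-m(y),\qquad c_0=2-2\ln2.$$
A subscript $+$ refers to $\text{Beta}(\alpha+1,\beta+1)$, so that $\mathbb E[XYh]=sv\,\mathbb E_+h$ and
$$\|h\|^2=\langle h,h\rangle=\mathbb E\dot h^2+s^2v\,\mathbb E_+h^2.$$
We write $\gamma(h)=\operatorname{Cov}(h,X)/v$ and $h^\perp=h-\mathbb Eh-\gamma(h)(X-p)$. The auxiliary facts (F1)–(F5), with the constants $k_1,k_2,H_a$ and the functions $\epsilon,\eta$, are collected in Section A.3.

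### A.1 Proof of Proposition 1

#### A.1.1 Proof of Proposition 1 (i)

Chen and Xiao (2022, Propositions 1 and 2) proved that $\tilde\theta$ and $\breve\theta$ are positive on such samples, strongly consistent and asymptotically normal. The first two properties pass to $\hat\theta$.

Put $c(f)=(-\mathbb E[Yf],\mathbb E[Xf])^{\mathsf T}$. Since $\mathcal Af$ is affine in $\theta$,
$$c(f)^{\mathsf T}(\breve\theta-\theta)=\overline{\mathcal Af}+o_P(n^{-1/2})\qquad(f\in\mathcal F_2),$$
and the same holds for $\tilde\theta$ with $f\in\mathcal F_1$.

Let $\zeta=\mathbb E_+Z$. Then $c(1)=(-q,p)^{\mathsf T}$ and $c(z-\zeta)=(q/\alpha,p/\beta)^{\mathsf T}$, so $c:\mathcal F_1\to\mathbb R^2$ is bijective. It is also bijective on $\mathcal F_2$, because $\mathbb E\ln X\,\mathbb E\ln Y>\mathbb Em(X)\,\mathbb Em(Y)$ (Chen and Xiao, 2022, proof of Proposition 2 (ii)).

For $f\in\mathcal F_2$, let $\ell=M+b(z-\zeta)$ be the element of $\mathcal F_1$ with $c(\ell)=c(f)$, and put $e=f-\ell$. The central limit theorem gives joint asymptotic normality of the two estimators, and
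$$c(f)^{\mathsf T}\Sigma\,c(f)=\|\ell+e/2\|^2.\tag{6}$$

#### A.1.2 Proof of Proposition 1 (ii)

By mirror symmetry, assume $\alpha\le\beta$. Since $\mathbb Ee=\mathbb E[Xe]=0$, (4) gives $\mathbb E\dot e=0$. Consequently
$$b=\mathbb E\dot f,\qquad spq\,M=\mathbb E[(\alpha pY+\beta qX)f].\tag{7}$$
Write $\gamma=\gamma(\dot f)$. The function $\mathcal A(sx-\alpha)$ equals $s\sigma xy$ plus an affine function of $x$. Hence $sv\gamma=\mathbb E[(sX-\alpha)\dot e]=-s\sigma\,\mathbb E[XYe]$. Together with (F3), this yields
$$\mathbb E_+e=-\frac{\gamma}{s\sigma},\qquad \mathbb E\dot e^2=\operatorname{Var}\dot f,\qquad s^2v\operatorname{Var}_+e\le\frac s{s+2}\operatorname{Var}\dot f.\tag{8}$$

Put
$$D=\|z-\zeta\|^2=1+\frac{\alpha\beta}\sigma[\psi_1(\alpha+1)+\psi_1(\beta+1)].$$
Then $o_1=(z-\zeta)/\sqrt D$ and $o_2=1/(s\sqrt v)$ are orthonormal. We use the local coordinates $\xi_i=c(o_i)^{\mathsf T}d\theta$, namely
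$$\xi_1=d\ln(\alpha\beta/s)/\sqrt D,\qquad \xi_2=-dp/\sqrt v.$$
Let $J$ and $\Gamma$ represent $I$ and $\Sigma$ in these coordinates. By (4), $c(f)$ is the covariance of $\mathcal Af$ with the score. The information inequality therefore gives $J\succeq\mathrm{Id}$ and $\Gamma\succeq J^{-1}$.

**Step 1: the information matrix.** We claim that
$$J_{11}\le D,\qquad J_{11}\le1+\frac{3t}{20},\qquad J_{22}\le1+\frac1{\sigma^2}.\tag{9}$$
Let $\phi_a=a^2\psi_1(a)-a$. The displacements $d\theta=(\alpha,\beta)$ and $d\theta=(p\alpha,-q\beta)$ give
$$J_{11}=D(\phi_\alpha+\phi_\beta-\phi_s),\qquad \sigma pq\,J_{22}=spq+p^2\phi_\alpha+q^2\phi_\beta-(p-q)^2\phi_s.$$
In the notation of (F2),
$$\phi_a=1-a+a\eta(a)=\frac{1+a}{1+2a}-a^2\epsilon(a).$$
As $\eta$ increases, $\phi_\alpha+\phi_\beta-\phi_s\le1$. This is the first claim.

For the second, put $u=4\alpha\beta/[(1+2\alpha)(1+2\beta)]\le t^2$. Since $\epsilon>0$,
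$$D\le1+u,\qquad \phi_\alpha+\phi_\beta-\phi_s\le1-\frac u{1+t}+s^2\epsilon(s).$$
Using $u(t-u)\le t^2/4$ and the upper bound on $\epsilon$, we obtain
$$J_{11}-1\le\frac{t^2}{4(1+t)}+\frac{(1+t^2)\,t^2(1-t)}{2(1+t)(1+t+t^2)}.$$
The right side is at most $3t/20$, because
$$3-9t+11t^2-12t^3+10t^4=10t^2(t-0.6)^2+(7.4t^2-9t+3)>0.$$

For the third claim, the terms involving $\epsilon$ contribute $-s^2[p^4\epsilon(\alpha)+q^4\epsilon(\beta)-(p-q)^2\epsilon(s)]$. This is nonpositive, since $\epsilon$ decreases and $p^4+q^4\ge(p-q)^2$. By concavity of $a/(1+2a)$, the remaining terms give
$$\sigma J_{22}\le\sigma+\frac1{1+2s}\Big(1+\frac\alpha{1+2\alpha}+\frac\beta{1+2\beta}\Big)\le\sigma+\frac{1+t}{1+2s}=\sigma+\frac1\sigma.$$

**Step 2: the coordinate $\xi_2$.** Take $f=pH_\beta f_1/k_1+qH_\alpha f_2/k_2$. By (F4),
$$b=0,\qquad \gamma=pH_\beta+qH_\alpha,\qquad sM=H_\alpha H_\beta+\gamma s^2/\sigma.$$
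Put $r=\gamma/(s\sigma M)$. The ratio $H_\alpha H_\beta/\gamma$ is a weighted harmonic mean of numbers in $[1,\sigma]$, so
$$\sigma+s^2\le 1/r\le\sigma^2+s^2.\tag{10}$$
By (F5) and the triangle inequality, $v\gamma^2\le\operatorname{Var}\dot f\le(1+t/2)v\gamma^2$. Also $v\gamma^2=r^2\sigma^2\|\ell\|^2$. Thus (8) gives, for $0\le\omega\le1$,
$$\omega^2r^2\sigma^2\le\frac{\|\ell+\omega e\|^2}{\|\ell\|^2}-(1-\omega r)^2\le\omega^2r^2\sigma^2\Big(1+\frac{2s}{s+2}\Big).\tag{11}$$
Taking $\omega=1/2$ and using (9), we find
$$\sigma^2(J_{22}\Gamma_{22}-1)\le Q(r):=\Big(1-\frac{r(1+\sigma^2)}2\Big)^2+\frac{r^2s\sigma^2(1+\sigma^2)}{2(s+2)}.$$
The function $Q$ is convex, so it suffices to bound it at the endpoints in (10). There
$$\frac{5s}{6\sigma}-Q(r)=\frac{sr^2}{12\sigma(s+2)}\times\begin{cases}8+2s+s^2+s^2(1-s)^2+s^5,&1/r=\sigma+s^2,\\ 8+18s+14s^2+13s^4+7s^5,&1/r=\sigma^2+s^2.\end{cases}$$
Both expressions are positive. Therefore
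$$J_{22}\Gamma_{22}-1\le\tfrac56\,t(1-t)^2.\tag{12}$$

**Step 3: the coordinate $\xi_1$.** Choose $f=c_2f_2-c_1f_1$ with $M=0$ and $b=1$, so that $\ell=z-\zeta$. By (F1) and (F4),
$$0<c_1\le c_2,\qquad \gamma=c_2k_2-c_1k_1\le0,\qquad \dot f=c_1S+(c_2-c_1)\dot f_2.$$
In particular, $\dot f$ is convex in $x$ and $c_1\mathbb ES\le1$.

We first bound $\|e\|$. Put
$$A=c_1(k_1-k_2)\sqrt v,\qquad B=c_1\sqrt{\mathbb E(S^\perp)^2},\qquad a=(c_2-c_1)k_2\sqrt v.$$
Then $A^2+B^2=c_1^2\operatorname{Var}S$ and $0\le a\le A$. By (F5),
$$\operatorname{Var}\dot f\le(A-a)^2+\big(B+a\sqrt{t/2}\big)^2\le(1+t/2)(A^2+B^2).$$
For the last inequality, convexity in $a$ reduces the check to $a=0$ and $a=A$. By (8) and $v\gamma^2\le\operatorname{Var}\dot f$,
$$\|e\|^2\le\Big(1+\frac s{s+2}+\frac1{\sigma^2}\Big)\operatorname{Var}\dot f\le2\operatorname{Var}\dot f\le(2+t)\frac{\operatorname{Var}S}{(\mathbb ES)^2}.\tag{13}$$
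Since $c_0\le S\le1$, we have $\operatorname{Var}S\le(1-\mathbb ES)(\mathbb ES-c_0)$. Moreover, (F4) gives $1-\mathbb ES\le q\alpha+p\beta\le s/2$. Hence
$$\frac{\operatorname{Var}S}{(\mathbb ES)^2}\le\min\Big\{\frac{(1-c_0)^2}{4c_0},\frac{(1-c_0)s}2\Big\}\le\min\{0.0608,\ 0.2s\}.\tag{14}$$

Next we prove the sign condition
$$\langle\ell,e\rangle\le0.\tag{15}$$
Define
$$\tau(x)=s\,x^{-\alpha}y^{-\beta}\int_0^x\Big(\zeta-\ln\frac u{1-u}\Big)u^\alpha(1-u)^\beta\,du.$$
It solves
$$xy\tau'+(\alpha-sx)\tau=sxy(\zeta-z).\tag{16}$$
Near $0$ we have $\tau=-a_1(x)\,x\ln x+a_2(x)$, with $a_1,a_2$ analytic and $a_1(0)=s/(\alpha+1)$. So $\tau''\to-\infty$ at $0$. The integral over $(0,1)$ vanishes, so the same holds at $1$ by symmetry. Thus $\tau''$ attains its maximum in the interior. Differentiating (16) three times gives
$$xy\,\tau''''+[\alpha+3-(s+6)x]\,\tau'''-3(s+2)\,\tau''=\frac s{x^2y^2}.$$
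At the maximum, $\tau'''=0$ and $\tau''''\le0$, which forces $\tau''<0$. Hence $\tau$ is concave.

By (4) and (16), $\mathbb E[\tau\dot h]=s^2v\operatorname{Cov}_+(Z,h)$. Taking $h=e$ gives
$$\langle\ell,e\rangle=\operatorname{Cov}(\tau,\dot f)=\gamma\operatorname{Cov}(\tau,X)+\mathbb E[\tau^\perp\dot f^\perp].$$
Taking $h=-p\ln x-q\ln y$ gives $\operatorname{Cov}(\tau,X)=sv[\eta(\beta)-\eta(\alpha)]\ge0$, so the first term is nonpositive. For three independent copies of $X$, Andréief's identity gives
$$v\,\mathbb E[\tau^\perp\dot f^\perp]=\tfrac16\,\mathbb E\Big[\det\big(1,X_i,\tau(X_i)\big)_{i\le3}\,\det\big(1,X_i,\dot f(X_i)\big)_{i\le3}\Big].$$
The two determinants have opposite signs, because $\tau$ is concave and $\dot f$ is convex. This proves (15).

Since $\Gamma_{11}=\|\ell+e/2\|^2/D$, it follows from (9) and (13)–(15) that
$$J_{11}\Gamma_{11}-1\le\frac{3t}{20}+\frac{\|e\|^2}4\le\min\Big\{0.0304+\frac t6,\ 0.3s\Big\}.\tag{17}$$

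**Step 4: combining the coordinates.** Let $\rho=|J_{12}|/\sqrt{J_{11}J_{22}}$. From $J\succeq\mathrm{Id}$ and (9),
$$\rho^2\le(J_{11}-1)\frac{J_{22}-1}{J_{22}}\le\frac{3t}{20(1+\sigma^2)}\le\frac{3t(1-t)}{40}\le\frac3{160},$$
so $\rho<0.137$. The matrix $N=\Gamma-J^{-1}$ is positive semidefinite, and $(J^{-1})_{ii}\ge1/J_{ii}$. Therefore
$$\operatorname{tr}(I\Sigma)-2=\operatorname{tr}(JN)\le(1+\rho)\sum_iJ_{ii}N_{ii}\le1.137\sum_i(J_{ii}\Gamma_{ii}-1).$$
On $[0,1]$, the cubic $t/5+t(1-t)^2$ is largest at $t=(2-\sqrt{0.4})/3$, where it is below $0.2262$. By (12) and (17), the last sum is thus at most $\min\{0.219,\ 1.14s\}$. This proves (5).

Both eigenvalues of $I\Sigma$ are at least $1$. By (5), each is then at most $1+\min\{1/4,4s/3\}$, which is the efficiency statement.

#### A.1.3 Proof of Proposition 1 (iii) and (iv)

As $s\to0$, (10) gives $r\to1$ uniformly in $p$. In the coordinate $\xi_2$, (11) shows that the asymptotic variances of $\tilde\theta$, $\breve\theta$ and $\hat\theta$ tend to $1$, $1$ and $1/2$. The covariance of the first two therefore tends to $0$. By (ii), the Cramér–Rao bound tends to $1/2$. This proves (iii).

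Now fix $\alpha$ and let $\beta\to\infty$. Then $S\to1$ in probability, so $\|e\|\to0$ in (13). The three asymptotic variances in the coordinate $\xi_1$ thus tend to $1$. By (9) and $J\succeq\mathrm{Id}$, we have $J_{22}\to1$ and $J_{12}\to0$. Finally, $J_{11}\to[1+\eta(\alpha)]\phi_\alpha$, which proves (iv). ∎

### A.2 Proof of Proposition 2

For given $\theta$, put
$$U=\alpha\ln\frac px+\beta\ln\frac qy,\qquad W=\int_{\mathbb R}e^{-U}dz,\qquad \delta=z-\ln\frac pq.$$
The function $U$ is convex in $z$, with $\dot U=s(x-p)$ and minimum $0$ at $\delta=0$. In particular, $U\le\delta\dot U$. The density of $Z$ is $e^{-U}/W$, so $\Delta=L-\inf L$, where
$$L(\theta)=\ln W+\overline U=\ln\mathcal B(\alpha,\beta)+\alpha l_X+\beta l_Y$$
and $\mathcal B$ is the beta function. The estimating equations read
$$\overline{f\dot U}=\overline{\dot f},\tag{18}$$
for $f\in\mathcal F_1$ at $\tilde\theta$ and for $f\in\mathcal F_2$ at $\breve\theta$.

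Let $\lambda(u)$ be the length of the interval $\{U\le u\}$. It is concave in $u$, so Jensen's inequality gives
$$W=\int_0^\infty\lambda(u)e^{-u}du\le\lambda(1).\tag{19}$$

#### A.2.1 Proof of Proposition 2 (i)

Take $Z_1=-a$ and $Z_2=\dots=Z_n=b$, and let $a\to\infty$ with $b$ fixed. Then $l_X\sim a/n$. We use $\ln\mathcal B(\alpha,\beta)=\ln(1/\alpha+1/\beta)+o(1)$, valid when $\alpha\to0$ and $\beta$ is bounded. The choice $\theta=(n/a,a^{-1/2})$ gives
$$\inf L\le\ln(a/n)+1+o(1).$$
Pearson's estimates converge to positive limits, so their loss tends to infinity.

By (1), $\tilde\alpha\sim n/a$ and $\tilde\beta=\tilde\alpha\overline Y/\overline X$. Hence
$$\Delta(\tilde\theta)\ge-\ln\overline Y+o(1).$$
By (2) and (3), $\breve\beta=(1-m_Y)/l_Y+o(1)$ and $\breve\alpha=\kappa/l_X$, where $\kappa=1+(\breve\beta-1)m_X$. Hence
$$\Delta(\breve\theta)\ge-\ln\kappa+\kappa-m_Y+o(1).$$
Now let $b\to\infty$. The limits of $\overline Y$, $\kappa$ and $m_Y$ all tend to $1/n$. Both lower bounds therefore tend to $\ln n$, along the same samples.

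#### A.2.2 Proof of Proposition 2 (ii)

The lower bounds follow from (i). Let $z_-$ and $z_+$ be the extreme sample logits, and let $R=z_+-z_-$.

For any $\theta$, put $u_0=\min_iU(Z_i)$ and $u=\max_iU(Z_i)-u_0$. Bound $U$ by its chords on both sides of the minimizing observation. This gives
$$W\ge Re^{-u_0}\int_0^1e^{-uw}dw\ge\frac{Re^{-u_0}}{1+u}.$$
Since $\overline U\ge u_0+u/n$, minimizing over $u$ yields
$$\inf L\ge1+\ln(R/n)-1/n.\tag{20}$$

**The SAM estimator.** At $\tilde\theta$, let $g$ be the increasing affine map of $[z_-,z_+]$ onto $\{U\le1\}$. By (19), its slope is $k\ge W/R$. Convexity gives $U(z)\le U(g(z))+(z-g(z))\dot U(z)$. Hence (18) gives
$$\overline U\le2-k\le1-\ln k.$$
Thus $L(\tilde\theta)\le1+\ln R$, and (20) proves the claim.

**The RSA estimator.** We first show that
$$\overline U\le5\quad\text{at }\breve\theta.\tag{21}$$
By (2), $\overline U\le\alpha l_X+\beta l_Y=\overline S+\beta m_X+\alpha m_Y\le1+s$. We may therefore assume $s\ge4$ and, by symmetry, $p\le1/2$.

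Let $f=\kappa f_2-f_1$ vanish at $x=p$. By (F1), $1\le\kappa\le1+\ln(1/p)$, and
$$c_0\le\dot f=S+(\kappa-1)\dot f_2\le1+x\ln(1/p)\le1+2/\mathrm e+(x-p)\delta.$$
The last inequality is clear for $x\le p$. For $x>p$ it follows from
$$x\ln(1/p)=p\ln(1/p)+(x-p)\ln(1/x)+(x-p)\ln(x/p).$$
Since $f\dot U\ge c_0\,\delta\dot U$, (18) yields $(c_0-1/s)\overline{\delta\dot U}\le1+2/\mathrm e$. So $\overline U\le\overline{\delta\dot U}<4.8$, which proves (21).

Next take an increasing $f\in\mathcal F_2$ that vanishes at $z_-$. There are two cases.

- If $z_-\le0$, normalize it so that $\dot f=S+(\kappa-1)\dot f_2$ with $\kappa\ge1$. The second term is nonnegative and nondecreasing.
- If $z_->0$, normalize it so that $\dot f=S+(\kappa-1)(1-m(x))$. Here $0\le\kappa-1\le\ln(1/y_-)$, where $y_-$ corresponds to $z_-$. Thus $c_0\le\dot f\le1+1/\mathrm e$ on $[z_-,\infty)$.

In both cases $0\le f\le CR\dot f$ on $[z_-,z_+]$, with $C=(1+1/\mathrm e)/c_0<2.25$. Since $\dot U$ increases, (18) gives $\dot U(z_+)\ge1/(CR)$. By symmetry, $\dot U(z_-)\le-1/(CR)$. Hence $W\le R+2CR<5.5R$. With (20) and (21), this gives
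$$\Delta(\breve\theta)\le\ln n+\ln5.5+4+1/n<\ln n+7.$$

#### A.2.3 Proof of Proposition 2 (iii)

**Upper bound.** Put $d=1/\alpha+1/\beta$. We first note that
$$W\ge1/\alpha,\qquad \tfrac13(d+\sqrt d)\le W\le3(d+\sqrt d).\tag{22}$$
The first bound holds because $U\le\alpha|\delta|$ for $\delta<0$. If $p\le1/2$, then also $U\le\delta^2/(2d)$ for $\delta<0$, so $W\ge\max\{d/2,\sqrt d\}$. The case $p>1/2$ is symmetric. For the upper bound, $\ddot U=sxy\ge e^{-|\delta|}/d$ gives
$$U\ge\frac{e^{-|\delta|}-1+|\delta|}d\ge\frac{\delta^2}{d(2+|\delta|)}.$$
So $\lambda(1)\le2(d+\sqrt{2d})$, and (19) applies.

Define the Jensen gaps $u_X=\ln\overline X+l_X$ and $u_Y=\ln\overline Y+l_Y$. Then $\overline U=T(p)/d$, where
$$T(p)=\frac{u_X}q+\frac{u_Y}p+\frac{p\ln(p/\overline X)+q\ln(q/\overline Y)}{pq}.$$
Let $T_*=\inf_pT(p)$. Since $(T_*+\sqrt{T_*})/(d+\sqrt d)\le\max\{1,T_*/d\}\le e^{T_*/d}$, (22) gives
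$$\inf L\ge\ln\frac{T_*+\sqrt{T_*}}3.\tag{23}$$
We also have
$$T_*\ge u_X+u_Y,\qquad T_*\ge\tfrac13\min\{1,u_Y/\overline X\}.\tag{24}$$
For the second bound, use the term $u_Y/p$ when $p\le3\overline X$. Otherwise the last term of $T(p)$ is at least $\ln(p/\overline X)-1+\overline X/p>1/3$.

Let $A_X=\overline{X\ln X}/\overline X+l_X$, define $A_Y$ likewise, and put $\Lambda=2+\ln n$. For $0<w\le n$,
$$(w-1)\ln w\le(2+\max\{0,\ln w\})(w-1-\ln w)\le\Lambda(w-1-\ln w).$$
The first inequality amounts to $(w+1)\ln w\le2(w-1)$ for $w\le1$, and to $w\ge1+\ln w+\frac12\ln^2w$ for $w\ge1$. Averaging over $w=X_i/\overline X$ gives $A_X\le\Lambda u_X$, and similarly $A_Y\le\Lambda u_Y$. Hence, by (1),
$$1/\tilde\alpha=A_X+A_Y\overline Y/\overline X\le\Lambda\big(u_X+u_Y\overline Y/\overline X\big).\tag{25}$$

If $\overline X\ge1/2$ or $u_Y\le\overline X$, then (24) and (25) give $1/\tilde\alpha\le4\Lambda T_*$.

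In the remaining case the other estimator takes over. Here $\overline Y>1/2$ and $T_*\ge1/3$. Some $X_i$ exceeds $1/2$, since otherwise $u_Y\le l_Y-\overline X\le\overline X$. Thus $\overline X>1/(2n)$. By (2) and (F1),
$$\frac1{\breve\alpha}\le\frac{l_X}{1-m_X}\le\frac{2l_X}{\overline Y}\le4(u_X+\ln2n)\le12\Lambda T_*.$$

In every case $1/\hat\alpha\le24\Lambda T_*$. By symmetry, $d\le48\Lambda T_*$ at $\hat\theta$.

Finally, $\overline U\le\overline{\delta\dot U}=1$ at $\tilde\theta$, and $U$ is convex in $\theta$. So (21) gives $\overline U\le3$ at $\hat\theta$. Combining this with (22) and (23),
$$\Delta(\hat\theta)\le\ln(432\Lambda)+3<\ln\Lambda+10.$$

**Lower bound.** Take $X_1=n\varepsilon$ and $X_2=\dots=X_n=\varepsilon$, with $\varepsilon\to0$. Then
$$A_X=\frac{(n-1)^2}{n(2n-1)}\ln n\ge\frac{\ln n}6,\qquad u_X<\ln2,\qquad A_Y=O(\varepsilon^2).$$
By (25), $1/\tilde\alpha\to A_X$. Up to $O(\varepsilon^2|\ln\varepsilon|)$, the numerator and denominator of $\breve\alpha$ in (3) are $\overline X$ and $\overline XA_X$. Hence $1/\hat\alpha\to A_X$, and (22) gives $L(\hat\theta)\ge\ln A_X+o(1)$. On the other hand, $L(1,1/\overline X)\to u_X+1$. Therefore
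$$\Delta_n(\hat\theta)\ge\ln\ln n-\ln12-1>\ln\ln n-4.\qquad∎$$

### A.3 Moments and inequalities for the beta distribution

**(F1)** We have
$$m(x)=1-\sum_{j\ge1}\frac{y^j}{j(j+1)},\qquad xm'(x)=\frac12-\sum_{j\ge1}\frac{y^j}{(j+1)(j+2)}.$$
Thus $m$ is increasing and concave, $xm'$ is increasing, and $y/2\le1-m(x)\le y$. Differentiation gives
$$\dot f_1=m(x)-1,\qquad \dot f_2=1-m(y),\qquad \dot m=m-x.$$
The function $f_1=m-\ln x$ decreases and lies between $1$ and $1+\ln(1/x)$, and $f_2(x)=f_1(y)$. The function $S=\dot f_2-\dot f_1$ is convex and symmetric about $1/2$, so $c_0\le S\le1$.

**(F2)** *The function $\eta(a)=a\psi_1(a+1)$ increases. The function $\epsilon(a)=2/(2a+1)-\psi_1(a+1)$ is positive and decreasing, and*
$$\epsilon(a)\le\frac1{(2a+1)(6a^2+6a+2)}.$$

These facts are classical. The first two follow from $\psi_1(a+1)=\int_0^\infty e^{-au}\,u/(e^u-1)\,du$, since $u/(e^u-1)$ decreases and is below $e^{-u/2}$. For the last, put $G(w)=w/(w^2+1/12)$. For $u\ge1$,
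$$G(u-\tfrac12)-G(u+\tfrac12)=\frac{u^2-1/3}{u^2(u^2-1/3)+1/9}<\frac1{u^2}.$$
Summing over $u=a+1,a+2,\dots$ gives $\psi_1(a+1)\ge G(a+\frac12)$, as required.

**(F3)** *We have $\gamma(h)=\mathbb E_+h'$, and*
$$s^2v\operatorname{Var}_+h\le\frac s{s+2}\,\mathbb E\dot h^2,\qquad \mathbb E(h^\perp)^2\le\frac t2\,v\operatorname{Var}_+h'.$$

The identity is (4) with $f=1$. The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}h\le\mathbb E[\dot h^2/\ddot V]$ under a density $e^{-V(z)}$ with $\ddot V>0$. Taking $\ddot V=(s+2)xy$ gives the first bound.

The Jacobi polynomials diagonalize the form $\mathbb E[XYh'^2]$, with eigenvalues $j(j+s-1)$. Since $h^\perp$ is orthogonal to degrees $0$ and $1$, we get $2\sigma\,\mathbb E(h^\perp)^2\le sv\operatorname{Var}_+h'$. This is the second bound.

**(F4)** Let $P(K=j)=s/[(s+j)(s+j+1)]$ for $j\ge0$, and define $H_a$ by
$$\frac1{a+H_a}=\mathbb E\frac1{a+1+K}.$$
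*Then $H_a$ is nondecreasing, and $1\le H_a\le\sigma$ for $0<a\le s$. With $k_i=\gamma(\dot f_i)$ and $M$ as in (7),*
$$k_1=\frac\sigma{\alpha+H_\alpha},\qquad \mathbb E\dot f_1=-\frac{k_1qH_\alpha}\sigma,\qquad sM(f_1)=k_1\Big(H_\alpha+\frac{s^2}\sigma\Big),$$
$$k_2=\frac\sigma{\beta+H_\beta},\qquad \mathbb E\dot f_2=\frac{k_2pH_\beta}\sigma,\qquad sM(f_2)=k_2\Big(H_\beta+\frac{s^2}\sigma\Big).$$
*If $\alpha\le\beta$, then $M(f_1)\ge M(f_2)$.*

Indeed, $H_a\ge1$ because $K\ge0$, and $dH_a/da\ge0$ by the Cauchy–Schwarz inequality. By (F2),
$$\mathbb E(s+1+K)^{-1}=1-s\psi_1(s+1)\ge\frac1{2s+1},$$
so $H_s\le\sigma$. The identity $\mathbb E\mathcal Af_1=0$ and the digamma series give, with $\beta=1$ covered by continuity,
$$\mathbb Em(X)=\sum_{j\ge0}\frac\alpha{(\alpha+1+j)(s+j)}=p+\frac{q\alpha}{\alpha+H_\alpha}.$$
This yields $\mathbb E\dot f_1$. It also yields $k_1$, since $svk_1=\mathbb E\dot m=\mathbb Em(X)-p$. Next, (7) and $\mathbb E\mathcal Af_1=0$ give $spq\,M(f_1)=p(1-\mathbb Em(X))+\beta\,\mathbb Em(X)$. Hence
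$$sM(f_1)=\sigma-\frac\alpha{\alpha+H_\alpha}+\frac{s\beta}{\alpha+H_\alpha}=\frac{\sigma H_\alpha+s^2}{\alpha+H_\alpha}.$$
The formulas for $f_2$ follow by symmetry. The comparison follows from the middle expression, because $a/(a+H_a)$ increases and $1/(a+H_a)$ decreases.

**(F5)** *For $i=1,2$, we have $\mathbb E(\dot f_i^\perp)^2\le(t/2)\,v\,k_i^2$.*

Let $w=m'$, so that $\mathbb E_+w=k_1$ and $\dot w=2xw-1$. Stein's identity under $\text{Beta}(\alpha+1,\beta+1)$, applied to $w$ and $w^2$, gives
$$(\alpha+1)k_1=1+s\,\mathbb E_+[Xw],\qquad (\alpha+1)\mathbb E_+w^2=2k_1+(s-2)\,\mathbb E_+[Xw^2].$$
As $xw$ increases and $w$ decreases, $\mathbb E_+[Xw^2]\le k_1\mathbb E_+[Xw]$. Therefore
$$\operatorname{Var}_+w\le\frac{k_1}{\alpha+1}\le k_1^2.$$
Now apply (F3). The case $i=2$ is symmetric.
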